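\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Optimality of Platoon-forming Trajectories\\
for Intersections with Heterogeneous Autonomous Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autonomous vehicles can use an intersection efficiently by absorbing their delays on the approach and then crossing as a platoon at full speed. For a platoon of cars and trucks, Joshi, Boon and Borst derived closed-form trajectories that do this. They showed that, if the control region is long enough, these trajectories are safe and keep every vehicle as close to the intersection as possible at every instant. In this work, we give a short, self-contained proof of their result. We write their nine trajectory shapes as one formula, and deduce both safety and optimality from one convexity argument. The assumptions are theirs: a common speed limit, equal bounds on a vehicle's acceleration and deceleration, crossing times at minimum separation, and delays that do not increase along the platoon. The proof applies to any number of vehicle types, and also shows that the optimal trajectories are unique.
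\end{abstract}

\section{Introduction}

When all vehicles are autonomous, access to an intersection can be controlled without traffic lights. A platoon-forming algorithm gives each vehicle a crossing time, and a speed-profiling algorithm then steers the vehicle through a control region so that it crosses on time and at full speed. Space in this region is limited, so it is natural to keep all vehicles as far forward as safety permits.

Miculescu and Karaman \cite{MK} schedule identical vehicles with a polling model, and choose their trajectories one at a time by minimising the integrated distance to the intersection. Timmerman and Boon \cite{TB} solve this minimisation problem in closed form. Zhou, Li and Ma \cite{ZLM}, who study identical vehicles at a traffic signal, construct trajectories that brake smoothly into a shifted copy of the trajectory ahead. Joshi, Boon and Borst \cite{JBB} consider a mixture of cars and trucks, in which a truck restricts the motion of the cars behind it. They obtain nine trajectory shapes, and show that these are safe, optimal at every instant given the preceding vehicle, and optimal for the platoon as a whole.\footnote{All references and comparisons are to the arXiv version of \cite{JBB} from November 2023. We have not compared the later journal version.}

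The proof in \cite[Appendix B.2]{JBB} has several separate parts. Safety of a car behind a truck is checked by comparing speeds across the cases, and the other pairs of vehicles are referred to \cite{TB}. Optimality is shown on four time intervals for trucks and leading cars. The argument for the braking phase is then generalised and applied to the remaining cars. Our goal is a proof that does not distinguish between trajectory shapes at all.

The contribution is three-fold. Firstly, we describe all the trajectories by a single minimum of two functions. Secondly, we prove one comparison lemma which gives optimality and also safety, because the trajectory of a less agile follower is itself a competitor for the vehicle ahead. This recovers the full result of \cite{JBB} under the same assumptions, which are stated in Section~\ref{sec:model} and Definition~\ref{def:feasible}. Lastly, the same proof covers any number of vehicle types and gives uniqueness. It also determines exactly how long the control region must be, provided that the region is at least as long as each safety distance.

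The trajectories and the theorem for two types are due to \cite{JBB}. Our bounds outside the braking phase, and the induction from sequential to joint optimality, also follow that paper. Subtracting a uniform motion is a familiar device in traffic theory, as in the moving coordinates of Newell \cite{Newell}, and our convexity step is the one-dimensional maximum principle. The idea of joining upper bounds by a braking arc occurs in \cite{ZLM,JBB}. We also recall it, for identical vehicles, from thesis work of J.~van Riel at Eindhoven, for which we have no verified reference. No result from these works is used in our proofs.

Section~\ref{sec:model} describes the model. Section~\ref{sec:spa} introduces the optimisation problem and the formula for the trajectories, and identifies them with those of \cite{JBB}. The main theorem is stated and proved in Section~\ref{sec:opt}.

\section{Intersection Access Control System}\label{sec:model}

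We consider one platoon in one lane, with vehicles numbered $1,\dots,m$ from head to tail. The control region is the interval $[-x_0,0]$, and the intersection is at $0$. Vehicle $i$ enters the region at time $t_{0,i}$ and must reach the intersection at time $t_{f,i}$.

\begin{assumption}[Vehicles]\label{ass:vehicles}
All vehicles have the same maximum speed $v>0$. Vehicle $i$ can accelerate and decelerate at rates of at most $a_i>0$. For $i\ge2$, a minimum time separation $\tau_i>0$ between vehicles $i-1$ and $i$ is given.
\end{assumption}

In \cite{JBB} the numbers $a_i$ take two values, the smaller one for trucks, and $\tau_i$ depends on the two vehicle types. We need neither restriction. Write
\[
T=t_{f,1},\qquad d_i=t_{f,i}-t_{0,i}-\frac{x_0}{v},\qquad D_i=v\,d_i ,
\]
so that $d_i$ is the delay of vehicle $i$, and $D_i$ is that delay expressed as a distance.

\begin{assumption}[Platoon]\label{ass:platoon}
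We have $t_{f,i}-t_{f,i-1}=\tau_i$ for $i\ge2$, and $d_1\ge\dots\ge d_m\ge0$.
\end{assumption}

These are the schedules considered in \cite[Section 4]{JBB}. Given the crossing times, the inequality $d_{i-1}\ge d_i$ just says that the two vehicles enter at least $\tau_i$ apart.

\begin{definition}[Compatibility]
A trajectory $x_i\in C^1([t_{0,i},t_{f,i}])$ is \emph{compatible} if $0\le\dot x_i\le v$, the speed $\dot x_i$ is $a_i$-Lipschitz, and
\[
x_i(t_{0,i})=-x_0,\qquad x_i(t_{f,i})=0,\qquad \dot x_i(t_{0,i})=\dot x_i(t_{f,i})=v .
\]
\end{definition}

The Lipschitz condition expresses that $|\ddot x_i|\le a_i$ almost everywhere and that speed is the integral of acceleration, as is used throughout \cite{JBB}.

\begin{definition}[Safety]
For $i\ge2$, the trajectory $x_i$ is \emph{safe behind} $x_{i-1}$ if
\[
x_{i-1}(s)-x_i(s)\ge v\tau_i\qquad\text{for all } s\in[t_{0,i},t_{f,i-1}].
\]
\end{definition}

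\section{Speed-profiling algorithm}\label{sec:spa}

\subsection{Joint Optimisation}

The joint optimisation problem of \cite{JBB} is
\begin{equation}\label{eq:joint}
\begin{aligned}
\text{minimise}\quad&\sum_{i=1}^m\int_{t_{0,i}}^{t_{f,i}}|x_i(s)|\,ds\\
\text{subject to}\quad& x_i \text{ is compatible } (i\ge1),\quad x_i \text{ is safe behind } x_{i-1}\ (i\ge2).
\end{aligned}
\end{equation}

We first change coordinates so that the safety distances disappear. Extend each compatible trajectory to all times by driving at speed $v$ outside the control region. Picture a marker that moves at speed $v$ and reaches the intersection at time $t_{f,i}$. The \emph{lead} of vehicle $i$ is its distance ahead of this marker, as a function of the time $r$ remaining until $T$:
\begin{equation}\label{eq:lead}
z_i(r)=x_i(s)+v\,(t_{f,i}-s),\qquad s=T-r .
\end{equation}
Then $z_i'(r)=v-\dot x_i(s)$ is the speed deficit. Hence $x_i$ is compatible exactly when
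\begin{align}
&z_i\in C^1(\R),\qquad 0\le z_i'\le v,\qquad z_i' \text{ is $a_i$-Lipschitz},\label{eq:kin}\\
&z_i(r)=0\ \text{ for } r\le T-t_{f,i},\qquad z_i(r)=D_i\ \text{ for } r\ge T-t_{0,i}.\label{eq:ends}
\end{align}
In particular, $0\le z_i\le D_i$.

\begin{lemma}[Safety as an ordering]\label{lem:order}
Let $x_{i-1}$ and $x_i$ be compatible. If $z_i\le z_{i-1}$ on $\R$, then $x_i$ is safe behind $x_{i-1}$. The converse holds if $D_i=0$ or $t_{0,i}\le t_{f,i-1}$.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:platoon}, $z_{i-1}(r)-z_i(r)=x_{i-1}(s)-x_i(s)-v\tau_i$, which gives the first claim. If $D_i=0$, then $z_i=0\le z_{i-1}$. If $t_{0,i}\le t_{f,i-1}$, then the gap $x_{i-1}-x_i$ attains its minimum over $\R$ in $[t_{0,i},t_{f,i-1}]$, because the follower is at full speed before this interval and the leader is at full speed after it.
\end{proof}

\subsection{Closed-form Expressions}\label{sec:closed}

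Let $p(i)$ be the closest vehicle ahead of $i$ that is less agile, that is, the largest $k<i$ with $a_k<a_i$, if there is one. Write $r^+=\max\{r,0\}$. For $i=1,\dots,m$ in turn, define
\begin{equation}\label{eq:w}
\boxed{\,w_i(r)=\min\{g_i(r),\ a_i(R_i-r)^+\},\,}\qquad
g_i(r)=\begin{cases}
w_{p(i)}(r)&\text{if $p(i)$ exists},\\
\min\{v,\ a_ir^+\}&\text{otherwise},
\end{cases}
\end{equation}
where $R_i\ge0$ is the smallest number for which $\int_0^\infty w_i=D_i$.

Such a number exists. The integral is a continuous function of $R_i$ that vanishes at $0$. If $p(i)$ does not exist, this function is unbounded. Otherwise the choice $R_i=R_{p(i)}$ gives $w_i=w_{p(i)}$, since $a_i>a_{p(i)}$, and so gives the integral $D_{p(i)}\ge D_i$. This also shows that $R_i\le R_{p(i)}$.

By induction, $g_i$ and $w_i$ are $a_i$-Lipschitz, take values in $[0,v]$ and vanish for $r\le0$, and $w_i$ is positive exactly on $(0,R_i)$. We set
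\begin{equation}\label{eq:star}
z_i^*(r)=\int_0^r w_i,\qquad x_i^*(s)=z_i^*(T-s)-v\,(t_{f,i}-s).
\end{equation}
Thus $z_i^*$ satisfies \eqref{eq:kin}, equals $0$ for $r\le0$, and equals $D_i$ for $r\ge R_i$. In forward time, the vehicle drives at speed $v$ until time $T-R_i$, brakes maximally until its speed deficit meets $g_i$, and then follows $g_i$.

\begin{definition}[Feasibility]\label{def:feasible}
The trajectories $x_i^*$ are \emph{feasible} if every delayed vehicle starts braking inside the control region, that is, if $T-R_i\ge t_{0,i}$ whenever $D_i>0$.
\end{definition}

This is the notion of feasibility in \cite[Section 4.2]{JBB}. It holds exactly when every $z_i^*$ satisfies \eqref{eq:ends}, that is, when every $x_i^*$ is compatible.

\paragraph{Cars and trucks.}
We now check that \eqref{eq:star} gives the trajectories of \cite{JBB}. This is the only place where cases occur, and they play no part in the proofs. Let cars have bound $a$ and trucks have bound $b<a$. Let $h_i$ be the speed that vehicle $i$ loses while braking at rate $a_i$. Since $\ddot x_i^*(T-r)=w_i'(r)$, the successive accelerations are the slopes of $w_i$, read from right to left.

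For a truck, or a car with no truck ahead, $p(i)$ does not exist. The graph of $w_i$ is then a triangle of area $h_i^2/a_i$, or a trapezium of area $v(R_i-v/a_i)$. Equating these areas to $D_i$ gives rows I and II of Table~\ref{tab:cases}.

For any other car, $j=p(i)$ is the closest preceding truck. Let $H=\min\{v,\sqrt{bD_j}\}$ be the height of the graph of $w_j$, and put
\[
\sigma=\frac12\Big(\frac1b+\frac1a\Big),\qquad \delta=\frac12\Big(\frac1b-\frac1a\Big).
\]
The line $r\mapsto a(R_i-r)$ meets this graph at height $h_i$, in one of three places.
\begin{itemize}
\item On the rising side, it leaves a triangle with base $R_i=2\sigma h_i$ and area $D_i=\sigma h_i^2$.
\item On the flat top, which requires $H=v$, it leaves a trapezium with area $D_i=v(R_i-\sigma v)$.
\item On the falling side, it removes a triangle with base $R_j-R_i=2\delta h_i$ and area $D_j-D_i=\delta h_i^2$.
\end{itemize}
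This gives rows III--V. If the truck does not stop, then $D_j=H^2/b=(\sigma+\delta)H^2$, so rows III and V already cover all values of $D_i$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|l|l|}
\hline
Row&Range&$h_i$&$R_i$&Accelerations\\
\hline
I&$D_i\le v^2/a_i$&$\sqrt{a_iD_i}$&$2h_i/a_i$&$-a_i,\ a_i$\\
II&$D_i\ge v^2/a_i$&$v$&$d_i+v/a_i$&$-a_i,\ 0,\ a_i$\\
\hline
III&$D_i\le\sigma H^2$&$\sqrt{D_i/\sigma}$&$2\sigma h_i$&$-a,\ b$\\
IV&$H=v,\ \ \sigma v^2\le D_i\le D_j-\delta v^2$&$v$&$d_i+\sigma v$&$-a,\ 0,\ b$\\
V&$D_j-\delta H^2\le D_i\le D_j$&$\sqrt{(D_j-D_i)/\delta}$&$R_j-2\delta h_i$&$-a,\ -b,\ (0,)\ b$\\
\hline
\end{tabular}
\caption{Formula \eqref{eq:w} for cars and trucks. The accelerations are listed from time $T-R_i$ to time $T$. The bracketed rest phase occurs if the truck stops.}
\label{tab:cases}
\end{table}

These are the acceleration profiles and parameters of \cite{JBB}, where $T-R_i$ is called $t_{\mathit{dec},i}$, the speed $v-h_i$ is called $u$ or $u_1$, and $v-H$ is called $u_2$. Rows I and II are the two shapes in Appendix B.2 there. Behind a truck that stops, Cases 2, 3 and 4 of Section 4.2 there are rows V, IV and III. Behind a truck that does not stop, Cases 2 and 3 of Appendix B.1 there are rows V and III. In both situations, Case 1 is row V with $h_i=0$.

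\begin{remark}
Two misprints in \cite{JBB} affect this comparison. In Appendix B.1 there, the threshold between Cases 2 and 3 is printed with the travel times $t_f-t_0$ in place of the delays. The condition $u_1=u_2$ from which it is derived gives $d_i=d_j(a+b)/(2a)$, in agreement with Table~\ref{tab:cases}. Also, the right endpoint of the safety interval in the joint problem is printed with an index that is one too small. We use the interval from the proofs in that paper.
\end{remark}

\section{Optimality of trajectories}\label{sec:opt}

\subsection{Safety and optimality}

For cars and trucks, the following theorem contains the four results labelled \emph{Safety}, \emph{Optimality part~1}, \emph{Optimality part~2} and \emph{Joint optimisation} in \cite[Appendix B.2]{JBB}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:vehicles} and~\ref{ass:platoon} hold, and that the trajectories $x_i^*$ in \eqref{eq:star} are feasible.
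\begin{enumerate}
\item[(a)] Every $x_i^*$ is compatible and, for $i\ge2$, safe behind $x_{i-1}^*$.
\item[(b)] Let $x_i$ be compatible and, if $i\ge2$, safe behind $x^*_{i-1}$. Then $x_i\le x_i^*$ on $[t_{0,i},t_{f,i}]$.
\item[(c)] If $(x_1,\dots,x_m)$ satisfies the constraints of \eqref{eq:joint}, then $x_i\le x_i^*$ on $[t_{0,i},t_{f,i}]$ for every $i$. In particular, $(x_1^*,\dots,x_m^*)$ is the unique solution of \eqref{eq:joint}.
\end{enumerate}
\end{theorem}

The proof rests on the next lemma. Neither the lemma nor the three propositions after it require feasibility. Inequalities between leads are meant on all of $\R$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $z$ satisfy \eqref{eq:kin} for vehicle $i$ and vanish on $(-\infty,0]$. Suppose that $z\le D_i$, and that $z\le z^*_{p(i)}$ if $p(i)$ exists. Then $z\le z_i^*$.
\end{lemma}

\begin{proof}
Put $G(r)=\int_0^r g_i$. Then $z\le G$. This is a hypothesis if $p(i)$ exists, and otherwise it follows by integrating $z'(r)\le\min\{v,a_ir^+\}$, which holds because $z'(0)=0$.

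The continuous function $g_i(r)+a_ir$ is non-decreasing, is $0$ at $r=0$, and is at least $a_iR_i$ at $r=R_i$. It therefore equals $a_iR_i$ at some $\rho\in[0,R_i]$, and \eqref{eq:w} gives
\[
z_i^*=G\ \text{ on }(-\infty,\rho],\qquad
w_i(r)=a_i(R_i-r)\ \text{ on }[\rho,R_i],\qquad
z_i^*=D_i\ \text{ on }[R_i,\infty).
\]
Hence $z-z_i^*\le0$ on the two outer intervals. On $[\rho,R_i]$ its derivative $z'(r)+a_ir-a_iR_i$ is non-decreasing, since $z'$ is $a_i$-Lipschitz. So $z-z_i^*$ is convex on this interval and non-positive at both endpoints, and is thus non-positive throughout.
\end{proof}

\begin{proposition}[Safety]\label{prop:safe}
We have $z_1^*\ge z_2^*\ge\dots\ge z_m^*$.
\end{proposition}

\begin{proof}
Assume that $z_1^*\ge\dots\ge z_{i-1}^*$. We show that $z_i^*\le z_k^*$ for $k=1,\dots,i-1$ in turn. If $p(i)$ exists and $k\le p(i)$, then $w_i\le w_{p(i)}$ gives $z_i^*\le z_{p(i)}^*\le z_k^*$.

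Otherwise $a_i\le a_k$, so $z_i^*$ satisfies \eqref{eq:kin} for vehicle $k$. Moreover $z_i^*\le D_i\le D_k$, and if $p(k)$ exists, then $z_i^*\le z_{p(k)}^*$ has already been shown because $p(k)<k$. Lemma~\ref{lem:comp} for vehicle $k$ gives $z_i^*\le z_k^*$.
\end{proof}

\begin{proposition}[Optimality]\label{prop:opt}
Let $z_i$ be the lead of a compatible trajectory of vehicle $i$, with $z_i\le z_{i-1}^*$ if $i\ge2$. Then $z_i\le z_i^*$.
\end{proposition}

\begin{proof}
The function $z_i$ vanishes on $(-\infty,0]$: by \eqref{eq:ends} if $i=1$, and because $0\le z_i\le z_{i-1}^*$ if $i\ge2$. If $p(i)$ exists, then $z_i\le z_{i-1}^*\le z_{p(i)}^*$ by Proposition~\ref{prop:safe}. Since also $z_i\le D_i$, Lemma~\ref{lem:comp} applies.
\end{proof}

\begin{proposition}[Joint optimisation]\label{prop:joint}
If $z_1\ge\dots\ge z_m$ are the leads of compatible trajectories, then $z_i\le z_i^*$ for every $i$.
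\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:opt} for $i=1,\dots,m$ in turn, using $z_i\le z_{i-1}\le z_{i-1}^*$ when $i\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility makes every $x_i^*$ compatible. It also gives $t_{0,i}\le T\le t_{f,i-1}$ for every $i\ge2$ with $D_i>0$, so by Lemma~\ref{lem:order} safety is equivalent to the ordering of the leads. As $x_i(s)-x_i^*(s)=z_i(T-s)-z_i^*(T-s)$, the three propositions give (a), (b) and the inequality in (c). Positions in the control region are non-positive, so $|x_i|\ge|x_i^*|$ there. By continuity, the objective values in \eqref{eq:joint} are equal only if $x_i=x_i^*$ for every $i$.
\end{proof}

\subsection{Effect of the control region}

The numbers $R_i$ depend only on $v$, the acceleration bounds and the delays. Since $T-t_{0,i}=x_0/v+d_i-(t_{f,i}-T)$, feasibility can be written as
\begin{equation}\label{eq:length}
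x_0\ \ge\ v\,(R_i-d_i+t_{f,i}-T)\qquad\text{for every $i$ with } d_i>0 .
\end{equation}
Under a mild restriction, no other choice of trajectories can manage with a shorter region.

\begin{corollary}
Suppose that Assumptions~\ref{ass:vehicles} and~\ref{ass:platoon} hold, and that $x_0\ge v\tau_i$ for all $i\ge2$. Then the constraints of \eqref{eq:joint} can be satisfied if and only if \eqref{eq:length} holds.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(a). Conversely, take trajectories that satisfy the constraints. We have $t_{f,i-1}-t_{0,i}=x_0/v+d_i-\tau_i\ge0$, so their leads are ordered by Lemma~\ref{lem:order}. Proposition~\ref{prop:joint} gives $z_i^*(T-t_{0,i})\ge z_i(T-t_{0,i})=D_i$. If $D_i>0$, this forces $T-t_{0,i}\ge R_i$, because $w_i$ is positive on $(0,R_i)$ and has total integral $D_i$.
\end{proof}

\section{Conclusion}

We have given a short proof that the trajectories of Joshi, Boon and Borst are safe and optimal at every instant whenever they are feasible. In terms of leads, safety is an ordering, and each trajectory consists of two upper bounds joined by one arc of maximal braking. Convexity on that arc gives the comparison from which the rest follows.

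The argument uses a common speed limit, one bound per vehicle for both acceleration and deceleration, and crossing times at minimum separation. It would be interesting to find a similarly compact formula for vehicles with unrelated acceleration and braking limits, or for service disciplines under which a vehicle may have to stop more than once.

\end{document}
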